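# Unpackable Disks with Infinitely Many Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which centrally symmetric convex disk packs worst when one arc of its boundary is prescribed. For an arc of the unit circle, the circular disk is the answer exactly when the arc subtends at least $2\pi/9+1/\sqrt3$ radians, about $73.08^\circ$. For a slightly shorter arc, every most unpackable disk has infinitely many sides, and their lengths decay at the rate found in Fuller's optimal control problem. Infinitely many sides also occur for generic arcs near any circular arc whose angle lies between this threshold and $120^\circ$.

Hales and Vajjha proved Mahler's First conjecture by showing that minimizers of the Reinhardt problem do not chatter. We show that chattering is forced once a suitable piece of the boundary is held fixed. The proofs are not computer-assisted.

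## 1. Introduction

A *convex disk* is a compact convex set in $\mathbb R^2=\mathbb C$ with nonempty interior. All disks in this paper are symmetric about the origin. We write $\delta(K)$ for the greatest density of a packing by congruent copies of $K$. The unit disk $B$ has $\delta(B)=\pi/\sqrt{12}$. An *edge* of $K$ is a maximal nondegenerate segment in $\partial K$.

### 1.1 Reinhardt's Problem with a Prescribed Arc

A *completion* of an arc $\gamma$ is a disk whose boundary contains $\gamma$. Let $\delta_{\min}(\gamma)$ be the least value of $\delta$ on completions of $\gamma$. A completion attaining this value is a *worst completion*.

**Problem.** Describe the worst completions of $\gamma$. Do they have finitely many edges?

The basic example is the circular arc
$$\gamma_\alpha=\{e^{i\theta}:|\theta|\le\alpha/2\},\qquad 0<\alpha<\pi .$$
Its completions are the unit balls of the norms that are Euclidean on a sector of angle $\alpha$. Here the problem asks how much of the circle can be kept in a disk that packs worse than the circle.

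### 1.2 History of the Problem

With no arc prescribed, Courant proposed the circle as the minimizer [Bl]. Reinhardt [Re] and Mahler [Ma] disproved this and proposed the smoothed octagon. Hales showed that a minimizer is never traced by six circular arcs moving together, because the second variation there is indefinite [Ha, §5].

Hales and Vajjha treated the problem by optimal control and proved Mahler's First conjecture: a minimizer is bounded by finitely many segments and hyperbolic arcs [HV]. Much of their book is devoted to excluding *chattering*, in which the control switches infinitely often in finite time. In 2026, Xue proved that the smoothed octagon is the minimizer, and reported independent proofs by Vu-Le and by Schmutz [X]. These results bound $\delta_{\min}(\gamma)$ below by the density of the smoothed octagon, but they do not describe worst completions.

Chattering was discovered by Fuller [Fu], and its general theory is due to Kupka [Ku] and to Zelikin and Borisov [ZB]. It occurs for shortest paths with bounded derivative of curvature [Su]. Optimal convex shapes with infinitely many corners along an obstacle appear in [LN]. We know of no earlier packing problem whose solutions exhibit Fuller's phenomenon.

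### 1.3 Summary

Set
$$\alpha^*=\frac{2\pi}9+\frac1{\sqrt3}=1.27548\ldots$$
The constants $\mu=0.2421\ldots$ and $V=0.7640\ldots$ come from Fuller's problem and are defined in Section 2.2.

**Theorem A.** *If $\alpha\ge\alpha^*$, then $B$ is the only worst completion of $\gamma_\alpha$. If $\alpha<\alpha^*$, then $\delta_{\min}(\gamma_\alpha)<\pi/\sqrt{12}$. As $\alpha\uparrow\alpha^*$,*
$$\frac{\pi}{\sqrt{12}}-\delta_{\min}(\gamma_\alpha)\sim\frac{64}{3125\sqrt3\,V^4}\,(\alpha^*-\alpha)^5 .$$

**Theorem B.** *There is $\epsilon>0$ such that for $\alpha^*-\epsilon<\alpha<\alpha^*$, every worst completion of $\gamma_\alpha$ has infinitely many edges. Its boundary contains four arcs of a circle about the origin of radius different from $1$. At each of their eight endpoints, a sequence of edges accumulates, alternating with strictly convex arcs. The ratio of the lengths of consecutive edges tends to $\mu^2=0.0586\ldots$*

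The phenomenon is not confined to circular arcs or to angles near the threshold.

**Theorem C.** *Let $\alpha^*\le\alpha<2\pi/3$. For an open dense set of arcs $\gamma$ in a $C^3$ neighborhood of $\gamma_\alpha$, every worst completion of $\gamma$ has infinitely many edges.*

The open dense set is given by one explicit inequality. For example, it contains a quarter of the unit circle shifted slightly along its axis.

The mechanism is as follows. In [HV], three points and their negatives move together to trace the boundary. Confining one of the points to a straight line gives the edge control problem of [HV, §8.1], which has finite switching. Confining it to a curved arc turns the area into $\int f^2$ and convexity into a two-sided bound on $f''$. This is a perturbation of Fuller's problem.

Section 3 derives this control problem, and Section 4 proves the optimality of the circle. Section 5 treats the perturbed Fuller problem, and Section 6 applies it to worst completions. Section 7 finishes the proofs.

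## 2. Historical Results

### 2.1 Critical Determinants

By theorems of Minkowski and L. Fejes Tóth [HV, Chapter 2],
$$\delta(K)=\frac{\operatorname{area}(K)}{4\Delta(K)},\qquad \Delta(K)=\min\{|\det(u,v)|:\ u,\,v,\,v-u\in\partial K\}. \tag{2.1}$$
Both $\Delta$ and $\delta$ are continuous in the Hausdorff metric.

For $u\in\partial K$, let $L(u,s)$ be the length of the chord $K\cap\{z:\det(u,z)=s\}$, measured in units of $|u|$.

**Lemma 2.1.** *Suppose $u,v,v-u\in\partial K$ and $d=\det(u,v)>0$. For $s\ge0$, we have $L(u,s)\ge1$ if and only if $s\le d$. In particular, $L(u,s)\ge1$ for all $u\in\partial K$ when $0\le s\le\Delta(K)$.*

*Proof.* The function $L(u,\cdot)$ is concave on its support, with $L(u,0)=2$ and $L(u,d)\ge1$. This gives one direction.

If $L(u,s)\ge1$ for some $s>d$, then $L(u,d)>1$ and the chord at level $d$ meets the interior of $K$. Its endpoints are then $v$ and $v-u$, so $L(u,d)=1$, a contradiction. Finally, every $u\in\partial K$ has a companion $v$ by the intermediate value theorem. ∎

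An *arc* is a radial graph $r(\theta)e^{i\theta}$, $|\theta|\le\beta/2$, with $\beta<\pi$ and $r$ of class $C^3$. Two arcs are close if their angles $\beta$ are close and their functions $r$, rescaled to a common interval, are $C^3$ close.

We consider only arcs close to some $\gamma_\alpha$. Extending $r$ to a $\pi$-periodic function that is $C^2$ close to $1$ gives a completion close to $B$. Every completion lies between the convex hull of $\pm\gamma$ and the parallelogram bounded by the end tangents of $\pm\gamma$. Worst completions therefore exist, by Blaschke's selection theorem.

### 2.2 Fuller's Problem

**Theorem 2.2** (Fuller [Fu]; see [ZB, Chapter 2]). *Let $b>0$. Among $C^{1,1}$ functions on $[0,\infty)$ with $|x''|\le b$ and a prescribed initial state $(x,x')\ne(0,0)$, exactly one minimizes $\int_0^\infty x^2$. It comes to rest at the origin in finite time. Until then $x''=\pm b$, with infinitely many switches, all on the curve*
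$$bx=-\zeta x'|x'|,\qquad \zeta=\sqrt{(\sqrt{33}-1)/24}.$$
*The times between consecutive switches form a geometric progression with ratio $\mu=\sqrt{(1-2\zeta)/(1+2\zeta)}$.*

Let $V$ be the minimum for $b=1$ and initial state $(1,0)$. By scaling, the minimum for the initial state $(a,0)$ is $Vb^{-1/2}|a|^{5/2}$.

We also use a cruder maneuver, which we call *steering to rest*. Given a state $(x,y)$, put $N=|x|^{1/2}+|y|$. With $|x''|\le1$, first brake and then move from rest to rest. This reaches the origin within time $3N$, keeping $|x|\le N^2$ and $|x'|\le N$. Its cost is at most $3N^5$.

## 3. A Control Problem

### 3.1 State Variables

Parameterize $\gamma$ on $[-T,T]$ so that $\det(\gamma,\gamma')=1$. Then $\gamma''=-k\gamma$ with $k\in C^1$. For a circular arc, $\gamma(t)=e^{it}$ and $k=1$.

Let $K$ be a completion, and fix a level $s>0$. The *chord at time $t$* is $K\cap\{z:\det(\gamma(t),z)=s\}$. Write its endpoints as
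$$\sigma_1=p\gamma+s\gamma',\qquad\sigma_2=q\gamma+s\gamma',\qquad p\ge q,$$
and set
$$f=\frac{p+q}2,\qquad g=p-q-1,\qquad\text{so that}\quad p^2+q^2=2f^2+\frac{(1+g)^2}2. \tag{3.1}$$
By Lemma 2.1, $g\ge0$ when $s\le\Delta(K)$. Where $g=0$, the curves $\gamma,\sigma_1,\sigma_2$ and their negatives form a multi-curve in the sense of [HV], up to scale. We cannot assume that $g=0$ everywhere for a worst completion.

Where the chords meet the interior of $K$, the functions $p$ and $q$ are Lipschitz. For $\sigma=h\gamma+s\gamma'$ we have
$$\sigma'=(h'-sk)\gamma+h\gamma',\qquad\det(\sigma,\sigma')=h^2+s^2k-sh'. \tag{3.2}$$

### 3.2 The Cost Functional

Let $J=[t_0,t_1]\subset[-T,T]$, and put $u_j=\gamma(t_j)$ and $D=\det(u_0,u_1)$. The lines of the chords at $t_0$ and $t_1$ meet at $m=(s/D)(u_1-u_0)$. Write $m=m_ju_j+s\gamma'(t_j)$ for $j=0,1$.

**Lemma 3.1.** *Assume that the chords at times in $J$ meet the interior of $K$, that $m\in K$, and that $\det(u_1,\sigma_1(t_0))$ and $\det(u_0,\sigma_2(t_1))$ are nonnegative. Then*
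$$\operatorname{area}(K)\ge\int_J(p^2+q^2)\,dt+(s-D)\big(p(t_0)-q(t_1)\big)+\Gamma,$$
*where*
$$\Gamma=\int_J(1+2s^2k)\,dt+s\big(\det(u_1,\gamma'(t_0))+\det(u_0,\gamma'(t_1))+m_0-m_1\big).$$
*Equality holds if $\sigma_1(t_0)=u_1$, $\sigma_1(t_1)=m=\sigma_2(t_0)$, and $\sigma_2(t_1)=-u_0$.*

*Proof.* Follow the chain
$$u_0\to u_1\to\sigma_1(t_0)\to\sigma_1(t_1)\to m\to\sigma_2(t_0)\to\sigma_2(t_1)\to-u_0 .$$
The argument increases by $\pi$ in total. Hence $\operatorname{area}(K)$ is twice the sum of the signed areas of the seven sectors of $K$ that are swept out.

The first, third, and sixth steps follow $\partial K$. Their contributions are $|J|$ and the integrals of (3.2) for $h=p$ and $h=q$.

The other four steps are counterclockwise, so by convexity each contributes at least the determinant of its endpoints. These determinants are
$$s\det(u_1,\gamma'(t_0))-Dp(t_0),\quad s(p(t_1)-m_1),\quad s(m_0-q(t_0)),\quad s\det(u_0,\gamma'(t_1))+Dq(t_1).$$
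Adding gives the inequality. Under the last hypothesis these four steps are trivial. ∎

### 3.3 The Control Set

Define
$$\Phi(t,h,y)=sk'+kh+\frac{(sk-y)(sk-2y)}h .$$

**Lemma 3.2.** *Let $h>0$ be Lipschitz. The tangent of $\sigma=h\gamma+s\gamma'$ turns weakly counterclockwise if and only if $h''\le\Phi(t,h,h')$ in the sense of measures. For $h<0$, the inequality is reversed. Equality holds on an interval exactly when $\sigma$ is straight there.*

*Proof.* By (3.2), $\sigma'=h\mathbf e$, where $\mathbf e=\gamma'-w\gamma$ and $w=(sk-h')/h$. The angle of $\mathbf e$ is an increasing function of $w$ at fixed $t$, and $\det(\mathbf e,\mathbf e')=w'+w^2+k$. So the angle is nondecreasing exactly when $w'+w^2+k$ is a nonnegative measure. Differentiating $h'=sk-hw$ gives
$$h''=\Phi(t,h,h')-h\,(w'+w^2+k).\qquad∎$$

Put $s_0=\sqrt3/2=\Delta(B)$. For $k=1$ and $s=s_0$ we have $\Phi(t,\pm\frac12,0)=\pm2$. Near the circle, and where $g=0$, the problem is thus approximately to minimize $\int f^2$ subject to $|f''|\le2$.

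## 4. Optimality of the Circle

### 4.1 A Lower Bound for the Area

Let $K$ be a completion of $\gamma_\alpha$, where $\pi/3<\alpha\le\alpha^*$. Take $s=\Delta(K)$, and define the excess
$$\mathcal E(K)=\operatorname{area}(K)-\frac{2\pi}{\sqrt3}s=4s\big(\delta(K)-\delta(B)\big).$$
The tangents to $\pm\gamma_\alpha$ support $K$. Hence, for $-\alpha/2\le t\le t+\vartheta\le\alpha/2$,
$$p(t)\le\bar p_s(\vartheta),\qquad q(t+\vartheta)\ge-\bar p_s(\vartheta),\qquad\text{where}\quad\bar p_s(\vartheta)=\frac{1-s\sin\vartheta}{\cos\vartheta}. \tag{4.1}$$
Since $\bar p_s''=(1+\sin^2\vartheta-2s\sin\vartheta)/\cos^3\vartheta$, the function $\bar p_s$ is convex for $s\le1$.

Let $\phi=\arcsin s$ if $s\le\sin\alpha$, and let $\phi=\alpha$ otherwise. Take $J=[-\phi/2,\phi/2]$.

**Lemma 4.1.** *We have $\mathcal E(K)\ge R+\int_J(p^2+q^2-\frac12)\,dt$, where*
$$R=\phi\left(\tfrac32+2s^2\right)+2s\cos\phi-2s^2\tan\tfrac\phi2-\tfrac{2\pi}{\sqrt3}s .$$

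*Proof.* It suffices to prove the inequality at levels $s<\Delta(K)$ and pass to the limit. We may therefore assume that the chords meet the interior of $K$.

In Lemma 3.1 we have $D=\sin\phi\le s$ and $m_1=-m_0=s\tan(\phi/2)$. The inequalities $\bar p_s(\phi)\le\cos\phi$ and $\bar p_s(\phi)-1\le m_0$ are equalities at $s=\sin\phi$, and they persist as $s$ increases. Together with (4.1) and $p-q\ge1$, they give
$$-1\le q(t_0)\le m_0<0\le p(t_0)\le\cos\phi .$$
Thus $m\in K$, and $\det(u_1,\sigma_1(t_0))=s\cos\phi-p(t_0)\sin\phi\ge0$. The mirror statements hold at $t_1$, and in particular $q(t_1)\le0$. Lemma 3.1 applies, and its middle term is nonnegative. ∎

Suppose now that $s=\sin\phi$ with $\alpha/2<\phi\le\alpha$. Put
$$\xi=\phi-\frac\pi3,\qquad\omega=\frac\pi3+\frac\xi2,\qquad a=\cos\phi-\frac12=-2\sin\omega\sin\frac\xi2 .$$
Using $s-s_0=-a\cot\omega$, we find
$$R=2\phi(s-s_0)^2+2s(\sqrt3\,\xi+2a)=2a^2\big(\phi-\Theta(\phi)\big),$$
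where
$$\Theta(\phi)=\phi(1-\cot^2\omega)+\frac s{a^2}\Big(1-\cos\xi-\sqrt3(\xi-\sin\xi)\Big). \tag{4.2}$$
The singularity at $\xi=0$ is removable, and $\Theta(\pi/3)=\alpha^*$. This is the source of the threshold.

Let $\lambda=\phi-\alpha/2$ and $I=[-\lambda,\lambda]\subset J$. For $t\le-\lambda$, the point $e^{i(t+\phi)}$ of $\gamma_\alpha$ lies on the chord. By (4.1), $p=a+\frac12$, and so $q\le a-\frac12<0$. Thus $p^2+q^2-\frac12\ge2a^2$ for $t\le-\lambda$, and likewise for $t\ge\lambda$. Since $J\setminus I$ has length $\alpha-\phi$, we obtain
$$\mathcal E(K)\ge2a^2\big(\alpha-\Theta(\phi)\big)+2\int_If^2\,dt. \tag{4.3}$$

**Lemma 4.2.** *If $-\pi/3<\xi<0$, then $\Theta\le\alpha^*-|\xi|/6$. If $0<\xi\le0.23$, then $\Theta\le\alpha^*+14\xi/9$.*

*Proof.* Since $\sin^2\omega=ss_0+\sin^2(\xi/2)$, we have $a^2\ge\sqrt3\,s(1-\cos\xi)$.

Let $\xi<0$. The first term of (4.2) is at most $\frac23\phi=\frac{2\pi}9-\frac23|\xi|$. Convexity of $1-\cos$ gives $|\xi|-\sin|\xi|\le\frac12|\xi|(1-\cos\xi)$. So the second term is at most $1/\sqrt3+|\xi|/2$.

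Let $\xi>0$. The second term is at most $1/\sqrt3$. With $c=\sin(\pi/6+\xi)\le\frac12+s_0\xi$, we have
$$1-\cot^2\omega=\frac{2c}{1+c}\le\frac23+\frac{4\xi}{3(\sqrt3+\xi)} .$$
Since $\phi\le\frac23(\sqrt3+\xi)$, the first term is at most $\frac{2\pi}9+\frac23\xi+\frac89\xi$. ∎

### 4.2 The Threshold Angle

**Theorem 4.3.** *Every completion $K\ne B$ of $\gamma_{\alpha^*}$ has $\mathcal E(K)>0$.*

*Proof.* Take $\alpha=\alpha^*$. To five places,
$$\sin\alpha=0.95671,\quad\cos\alpha=0.29104,\quad\sin\tfrac\alpha2=0.59538,\quad\cos\tfrac\alpha2=0.80344 .$$

**Case 1:** $s\le\sin(\alpha/2)$. The convex hull of $\pm\gamma_\alpha$ has area $\alpha+\sin\alpha>2.23$, whereas $2\pi s/\sqrt3<2.17$.

**Case 2:** $\sin(\alpha/2)<s\le s_0$. If $s<s_0$, apply (4.3) and Lemma 4.2. If $s=s_0$, then $R=0$. By Lemma 4.1 and (3.1), $\mathcal E(K)>0$ unless $f=g=0$ almost everywhere on $J$. In that event $\partial K$ contains the unit circle, so $K=B$.

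**Case 3:** $s_0<s\le\sin\alpha$. Here $0<\xi<0.23$ and $d:=-a\ge s_0\xi$. Put $\ell=7\xi/3$. For $0\le v\le\ell$, (4.1) gives
$$f(-\lambda+v)\le\bar p_s(\phi-v)-\frac12=-d+\frac{1-\cos v}{\cos(\phi-v)} .$$
The right side is negative at $v=\ell$. Indeed, since $1-\cos\ell\le\ell^2/2$, it is enough that
$$\tfrac{49}{18}\,\xi<s_0\cos\left(\tfrac\pi3-\tfrac43\xi\right).$$
This holds at $\xi=0$ and at $\xi=0.23$, where the two sides are $0.626\ldots$ and $0.639\ldots$ It holds in between by concavity.

Convexity of $\bar p_s$ now gives $f(-\lambda+v)<-d(1-v/\ell)$ for $0<v\le\ell$. In the same way, $f(\lambda-v)>d(1-v/\ell)$. These two mirror-image intervals are disjoint because the signs differ, so both lie in $I$. Hence
$$2\int_If^2>\tfrac43\,\ell d^2=2a^2\cdot\tfrac{14}9\,\xi .$$
Now (4.3) and Lemma 4.2 give $\mathcal E(K)>0$.

**Case 4:** $s>\sin\alpha$, so that $\phi=\alpha$. From $1\le p(0)-q(0)\le2\bar p_s(\alpha/2)$ we get $s<1.005$. Write $s'=\min(s,1)=\sin\alpha+\nu$, where $0<\nu<0.044$.

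We have $\bar p_s\le\bar p_{s'}\le\bar p_{\sin\alpha}$, and $\bar p_{s'}$ is convex. So the argument of Case 3 applies on $J$, with $\ell=\frac73(\alpha-\frac\pi3)$ and $d=\frac12-\cos\alpha+\nu\tan\alpha$. It gives
$$2\int_Jf^2\ge\tfrac43\ell d^2\ge0.71\,(0.2089+3.28\nu)^2\ge0.0309+0.97\nu .$$
The quantity $R$ is a convex quadratic in $s$. At $s=\sin\alpha$ its value exceeds $-0.0222$ and its slope exceeds $-1.001$. Lemma 4.1 gives
$$\mathcal E(K)\ge0.0309+0.97\nu-0.0222-1.001(\nu+0.005)>0.\qquad∎$$

## 5. A Perturbed Fuller Problem

Results of the following kind are standard in the theory of chattering [ZB]. We prove the versions we need, which allow coefficients that are merely continuous in time. The first proof uses the energy method [ADS], and the second begins with the junction argument of Kelley, Kopp, and Moyer [KKM].

Let $\Omega=\{(x,y):|x|,|y|<\epsilon_0\}$. Let $A_\pm(t,x,y)$ be continuous for $(x,y)\in\Omega$, with bounded continuous partial derivatives in $x$ and $y$, and assume $1\le\pm A_\pm\le3$.

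A $C^{1,1}$ function $x$ on an open interval, with $y=x'$, is *admissible* if $(x,y)\in\Omega$ and $A_-\le x''\le A_+$. It is *optimal* if no admissible change on a compact subinterval lowers $\int x^2$.

### 5.1 Singular Arcs

**Lemma 5.1.** *For each $r>0$ there is $\epsilon=\epsilon(r,\epsilon_0)>0$ with the following property. If $x$ is optimal on an interval containing $[-2r,2r]$ and $|x|,|y|\le\epsilon$, then $x=0$ on $[-r,r]$.*

*Proof.* Let $M(\rho)=\int_{-\rho}^\rho(x^2+y^4)\,dt$ for $r\le\rho\le2r$. For small $\epsilon$, steering to rest inward from both ends of $[-\rho,\rho]$ is an admissible change. Therefore $\int_{-\rho}^\rho x^2\le CM'(\rho)^{5/4}$, with $C$ absolute. Also,
$$\int_{-\rho}^\rho y^4=\big[xy^3\big]_{-\rho}^\rho-3\int_{-\rho}^\rho xy^2x''\le M'(\rho)^{5/4}+\frac12\int_{-\rho}^\rho y^4+\frac{81}2\int_{-\rho}^\rho x^2 .$$
Hence $M\le C_1(M')^{5/4}$. If $M(r)>0$, then $(M^{1/5})'\ge c>0$ on $[r,2r]$, so $M(2r)\ge(cr)^5$. This is false for small $\epsilon$. ∎

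### 5.2 Chattering at a Junction

**Proposition 5.2.** *Let $x$ be optimal. Let $c$ be an interior point of its domain that is an endpoint of a maximal nondegenerate interval on which $x=0$. Then, on the other side of $c$, there is a strictly monotone sequence $t_n\to c$ such that $x''$ equals $A_+$ and $A_-$ on alternate intervals between its terms. If $A_+(c,0,0)=-A_-(c,0,0)$, then*
$$\frac{t_{n+2}-t_{n+1}}{t_{n+1}-t_n}\longrightarrow\mu .$$

*Proof.* Translate and reverse time as needed, so that $c=0$ and $x=0$ just to the right of $0$. For $t<0$ we have $(x,y)\ne(0,0)$. Otherwise, replacing $x$ by zero on $[t,0]$ would lower the cost.

Write $x''=F=\frac{1+u}2A_++\frac{1-u}2A_-$ with $|u|\le1$. The Pontryagin maximum principle on a small interval about $0$ gives $(\lambda_0,\psi_1,\psi_2)\ne0$, with $\lambda_0\ge0$, such that
$$\psi_1'=\lambda_0x-\psi_2F_x,\qquad\psi_2'=-\psi_1-\psi_2F_y,\qquad u=\operatorname{sign}\psi_2\ \text{ where }\psi_2\ne0 .$$
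For $t>0$ we have $|u|<1$, so $\psi_1=\psi_2=0$ there. We may therefore take $\lambda_0=1$.

If $\psi_1$ and $\psi_2$ both vanish at $t'$, variation of constants gives
$$\psi_2(t)=-\int_{t'}^t(t-v)\big(1+O(|t-v|)\big)x(v)\,dv. \tag{5.1}$$
When $t'<0$, the function $x$ has a fixed nonzero sign on each side of $t'$, because $(x,y)\ne(0,0)$. So all zeros of $\psi_2$ in $t<0$ are isolated.

If $u$ were constant just to the left of $0$, then $x$ would have the sign of $u$ there. By (5.1) with $t'=0$, $\psi_2$ would have the opposite sign, a contradiction. Thus the sign changes of $\psi_2$ form a sequence $t_n\uparrow0$.

Now assume $A_\pm(0,0,0)=\pm b$. The function $W=\psi_1x+\psi_2y$ satisfies
$$W'=x^2+\psi_2(F-xF_x-yF_y)\ge x^2+\tfrac12|\psi_2|$$
near $0$. Let $\rho_n$ be the value of $\max(|y|,|x|^{1/2},|\psi_1|^{1/3})$ at $t_n$. Then $0<\rho_n\to0$, and
$$\int_{t_n}^0\left(x^2+\tfrac12|\psi_2|\right)dt\le-W(t_n)\le\rho_n^5 .$$

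Evaluate $(y/\rho_n,\ x/\rho_n^2,\ \psi_1/\rho_n^3,\ \psi_2/\rho_n^4)$ at time $t_n+\rho_nt$. By the differential equations, every subsequence has a further subsequence that converges locally uniformly on $\mathbb R$. The derivative of the last component converges as well. Keeping the same letters, the limit is nonzero at $t=0$ and satisfies
$$\psi_2'=-\psi_1,\quad\psi_1'=x,\quad|x''|\le b,\quad\psi_2x''=b|\psi_2|,\quad\psi_2(0)=0,\quad\int_0^\infty(x^2+|\psi_2|)<\infty .$$
The finite integral and the bounds on second derivatives force $x,y,\psi_1,\psi_2\to0$ as $t\to\infty$.

Let $\tilde x$ be Fuller's solution with the same state as $x$ at an arbitrary time $t'$. Two integrations by parts give
$$\int_{t'}^\infty x(\tilde x-x)=\int_{t'}^\infty\big(b|\psi_2|-\psi_2\tilde x''\big)\ge0 .$$
So $\int_{t'}^\infty x^2\le\int_{t'}^\infty\tilde x^2$, and $x=\tilde x$. Once $x$ is at rest the costates vanish too, so $x$ comes to rest at a positive time.

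The Hamiltonian $\psi_1y+b|\psi_2|-x^2/2$ is constant, and hence zero. At a multiple zero of $\psi_2$ before the rest time, we would have $x=0$ and $y\ne0$. Then $\psi_2$ would change sign, giving a switch off Fuller's curve.

Thus the zeros of $\psi_2$ before the rest time are simple, and they are Fuller's switching times. The rescaled times $t_n,t_{n+1},t_{n+2}$ converge to three consecutive ones. Theorem 2.2 gives the ratio. ∎

## 6. Worst Completions near the Circle

Fix $\alpha_0\in[\alpha^*,2\pi/3)$. In this section, $\gamma$ is sufficiently close to $\gamma_{\alpha_0}$ and $s$ is sufficiently close to $s_0$. Limits refer to $\gamma\to\gamma_{\alpha_0}$ and $s\to s_0$.

A completion is *nearly round* if it lies within a fixed small Hausdorff distance of $B$. As a completion tends to $B$, its support lines tend to those of $B$. By (3.2), we then have $p\to\frac12$, $q\to-\frac12$, and $p',q'\to0$ uniformly. In particular, $\sigma_1$ and $\sigma_2$ move counterclockwise on a nearly round completion.

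### 6.1 Initial and Terminal Conditions

Define $\tau(t)$, close to $t+\pi/3$, by $\det(\gamma(t),\gamma(\tau(t)))=s$. It maps an interval $[-T,t_-]$ onto an interval $[t_+,T]$, where $t_\pm\to\pm(\pi/3-\alpha_0/2)$. Put $I=[t_-,t_+]$.

Outside the interior of $I$, one endpoint of the chord lies on $\pm\gamma$. Define $f_0$ there by
$$\begin{aligned}\gamma(\tau(t))&=\big(f_0(t)+\tfrac12\big)\gamma(t)+s\gamma'(t)&&(t\le t_-),\\ -\gamma(\tau^{-1}(t))&=\big(f_0(t)-\tfrac12\big)\gamma(t)+s\gamma'(t)&&(t\ge t_+).\end{aligned} \tag{6.1}$$
Every nearly round completion has $p=f_0+\frac12$ for $t\le t_-$ and $q=f_0-\frac12$ for $t\ge t_+$. Also $f_0\to0$ in $C^2$. Set
$$N_\pm=|f_0(t_\pm)|^{1/2}+|f_0'(t_\pm)| .$$
Finally, let $J=[t_0,\tau(t_0)]$, where $t_0=(t_--T)/2$. For circular arcs, $I$ and $J$ agree with the intervals of Section 4.

**Lemma 6.1.** *If a nearly round completion $K$ has $g\ge0$ on $[-T,T]$, then $\Delta(K)\ge s$.*

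*Proof.* Take $u,v$ attaining the minimum in (2.1). The hexagon $\pm u,\pm v,\pm(v-u)$ is nearly regular. Since $\alpha_0>\pi/3$, one of its vertices lies on $\gamma$. Apply Lemma 2.1 at that vertex. ∎

**Lemma 6.2.** *Fix $b<2$. Let $h\in C^{1,1}[-T,T]$ be sufficiently $C^1$ small, with $|h''|\le b$ and $h=f_0$ outside $I$. Then there is a completion $K_h$ with $f=h$, $g=0$, and $\Delta(K_h)=s$, for which Lemma 3.1 is an equality. Every nearly round completion $K$ with $\Delta(K)\ge s$ satisfies*
$$\operatorname{area}(K)-\operatorname{area}(K_h)\ge\frac12\int_Jg+2\int_I(f^2-h^2).$$

*Proof.* Set $\sigma_1=(h+\frac12)\gamma+s\gamma'$ and $\sigma_2=\sigma_1-\gamma$. By Lemma 3.2, both turn counterclockwise. For $t\le t_-$, (6.1) gives
$$\sigma_1(t)=\gamma(\tau(t)),\qquad\sigma_2(t)=\sigma_1(\tau(t)),\qquad-\gamma(t)=\sigma_2(\tau(t)).$$
So $\gamma,\sigma_1,\sigma_2$ and their negatives overlap consecutively. They form a locally convex radial graph that winds once about the origin, and it bounds a convex disk $K_h$. Lemma 6.1 and (2.1) give $\Delta(K_h)=s$.

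Lemma 3.1 applies to both disks with $D=s$. Here $m\in K$ because $g(t_0)\ge0$, and equality holds for $K_h$. On $I$, compare the integrands using (3.1). To the left of $I$, both disks have the same $p$, while for $K$,
$$q^2=\big(f_0-\tfrac12-g\big)^2\ge\big(f_0-\tfrac12\big)^2+\tfrac12g .$$
The right side of $I$ is symmetric. ∎

### 6.2 Reduction to the Control Problem

From now on, $K$ is a worst completion of $\gamma$ and $s=\Delta(K)$. Since $\gamma$ has completions tending to $B$, every limit of such disks $K$ is a completion of $\gamma_{\alpha_0}$ of density at most $\delta(B)$. By Theorem 4.3, $K\to B$ and $s\to s_0$.

In Lemma 6.2, choose $h$ by steering to rest from both ends of $I$. Minimality of $K$ gives
$$\frac12\int_Jg+2\int_If^2\le6\big(N_-^5+N_+^5\big). \tag{6.2}$$

**Lemma 6.3.** *Let $\tilde K$ be a nearly round completion with $\tilde g\ge0$ on $I$. Assume that it agrees with $K$ outside the four open sectors swept out by $\pm\sigma_1,\pm\sigma_2$ over the interior of $I$. Then $\operatorname{area}(\tilde K)\ge\operatorname{area}(K)$.*

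*Proof.* Let $t\le t_-$ and $z=\gamma(\tau(t))-\gamma(t)$. For any nearly round completion, each of the conditions $g(t)\ge0$ and $g(\tau(t))\ge0$ says that $z$ lies in the disk. Thus $z$ lies on the chords of $K$ at both times, and
$$\arg\sigma_1(t_+)\le\arg\sigma_1(\tau(t))\le\arg z\le\arg\sigma_2(t)\le\arg\sigma_2(t_-).$$
So $z$ is outside the four sectors, and $z\in\tilde K$. Hence $\tilde g\ge0$ on all of $[-T,T]$, and $\Delta(\tilde K)\ge s$ by Lemma 6.1. The conclusion follows from $\delta(\tilde K)\ge\delta(K)$. ∎

Set $A_\pm(t,x,y)=\Phi(t,x\pm\frac12,y)$. These functions satisfy the assumptions of Section 5 for a small fixed $\epsilon_0$.

**Lemma 6.4.** *The set $Z=\{t\in I:g(t)=0\}$ is an interval $[z_-,z_+]$, with $z_\pm-t_\pm\to0$. On the interior of $I\setminus Z$ we have $g''\ge2$. On $(z_-,z_+)$, the function $f$ is optimal in the sense of Section 5.*

*Proof.* We use Reinhardt's shaving argument. Suppose that $t$ is interior to $I$, that $g(t)>0$, and that $\sigma_j(t)$ is an extreme point of $K$. Cut off small opposite caps at $\pm\sigma_j(t)$. Among the chords at times in $I$, only those near $t$ change, and only slightly. This contradicts Lemma 6.3.

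Hence both $\sigma_j$ are straight on each component of $I\setminus Z$. There, Lemma 3.2 gives
$$g''=\Phi(t,p,p')-\Phi(t,q,q')\ge2 .$$
A positive convex function cannot vanish at both ends of an interval, so no component has both ends in $Z$. Since $g\to0$ uniformly, the lengths of the components tend to zero.

On $(z_-,z_+)$ we have $p=f+\frac12$ and $q=f-\frac12$, so $f$ is admissible by Lemma 3.2. Conversely, an admissible change $\tilde f$ on a compact subinterval gives a locally convex radial graph. It bounds a nearly round completion to which Lemma 6.3 applies. By (3.1) and (3.2), the area changes by $2\int(\tilde f^2-f^2)$. ∎

By Lemma 5.1, $f$ vanishes on a neighborhood of $0$. Let $[c_-,c_+]$ be the maximal interval in $Z$ that contains $0$ and on which $f=0$. To apply Proposition 5.2, we need an endpoint of this interval to be interior to $Z$.

**Lemma 6.5.** *If $N_->0$ and $N_-\ge N_+$, then $c_->z_-$. If $N_+>0$ and $N_+\ge N_-$, then $c_+<z_+$.*

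*Proof.* We prove the first statement. Put $P=p-\frac12$ and $Q=q+\frac12$. On $(-T,T)$ we have $P\ge Q$, and Lemma 3.2 gives $P''\le3$ and $Q''\ge-3$.

Suppose that $c_-=z_-=z$. Then $P$, $Q$, and their right derivatives vanish at $z$. The bounds on second derivatives give $P'(z-)\ge0\ge Q'(z-)$, while $P\ge Q$ gives $P'(z-)\le Q'(z-)$. So the left derivatives vanish too, and
$$-\tfrac32(t-z)^2\le Q(t)\le P(t)\le\tfrac32(t-z)^2\qquad\text{for all }t .$$

Recall that $P=f_0$ for $t\le t_-$, and put $\ell=z-t_-$. If $\ell=0$, the display gives $N_-=0$, contrary to assumption. If $\ell>0$, it gives $|f_0(t_-)|\le\frac32\ell^2$ and $|f_0(t_--\ell)|\le6\ell^2$. Since $|f_0''|\le1$, it follows that $N_-\le10\ell$.

On the other hand, $g''\ge2$ on $(t_-,z)$ and $g(z)=g'(z)=0$. Hence $\int_Ig\ge\ell^3/3$. Now (6.2) gives $N_-^3\le CN_-^5$ with $C$ absolute. This is impossible, because $0<N_-\to0$. ∎

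**Corollary 6.6.** *If $(N_-,N_+)\ne(0,0)$, then $K$ has infinitely many edges.*

*Proof.* By Lemma 6.5, Proposition 5.2 applies at $c_-$ or at $c_+$. By Lemma 3.2, where $f''=A_+$ the curve $\sigma_1$ is straight and $\sigma_2$ is strictly convex. Where $f''=A_-$, their roles are exchanged. ∎

## 7. Proofs of the Main Theorems

### 7.1 Circular Arcs

*Proof of Theorem A.* A completion of an arc is also a completion of each subarc. So Theorem 4.3 settles the case $\alpha\ge\alpha^*$, and the asymptotic formula implies the assertion for every $\alpha<\alpha^*$.

Let $\alpha=\alpha^*-\eta$ with $\eta\downarrow0$, and apply Section 6 with $\alpha_0=\alpha^*$. For $s=\sin\phi$, we have $f_0=a$ to the left of $I$ and $f_0=-a$ to the right. Hence $N_\pm=|a|^{1/2}$. Also, $\Theta(\phi)=\alpha^*+O(a)$.

For the upper bound, fix $b<2$ and $w>0$, and choose $\phi$ with $|a|=w^2\eta^2$. Let $h$ follow Fuller's solution inward from each end of $I$. The disk $K_h$ gives equality in (4.3), so
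$$\mathcal E(K_h)=\big(-2w^4+4Vb^{-1/2}w^5+o(1)\big)\eta^5 .$$
We may take $b$ arbitrarily close to $2$, and
$$\min_{w>0}\big(-2w^4+2\sqrt2\,Vw^5\big)=-\frac{128}{3125\,V^4}. \tag{7.1}$$
In particular, a worst completion $K$ has $\mathcal E(K)<0$. By (4.3), its own parameter $a$ is nonzero. Moreover $a\to0$, because $K\to B$.

For the lower bound, rescale the functions $P$ and $Q$ of $K$ by
$$P_a(v)=|a|^{-1}P\big(t_-+|a|^{1/2}v\big),\qquad Q_a(v)=|a|^{-1}Q\big(t_-+|a|^{1/2}v\big).$$
Then $P_a=\pm1$ for $v\le0$, while $P_a''\le2+o(1)$ and $Q_a''\ge-2-o(1)$. By (6.2), $P_a-Q_a\to0$ locally in $L^1$, and $(P_a+Q_a)/2$ is bounded in $L^2$ on the rescaled interval $I$.

Along subsequences, $P_a$ and $Q_a$ therefore have a common distributional limit $X$. It equals $\pm1$ for $v<0$ and satisfies $|X''|\le2$. Thus $X(0)=\pm1$ and $X'(0)=0$, and Theorem 2.2 gives $\int_0^\infty X^2\ge V/\sqrt2$.

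Apply weak lower semicontinuity on each half of $I$. Then (4.3) gives
$$\mathcal E(K)\ge-2\eta a^2+\big(2\sqrt2\,V-o(1)\big)|a|^{5/2}.$$
By (7.1), this matches the upper bound. Dividing by $4s\to2\sqrt3$ gives the stated constant. ∎

*Proof of Theorem B.* For small $\eta$, we have just seen that $N_-=N_+=|a|^{1/2}>0$. By Lemma 6.5, Proposition 5.2 applies at both $c_-$ and $c_+$.

On $[c_-,c_+]$, the curves $\pm\sigma_1,\pm\sigma_2$ lie on the circle of radius $\sqrt{s^2+1/4}$. This radius differs from $1$ because $a\ne0$. As in Corollary 6.6, edges alternate with strictly convex arcs beyond each of the eight endpoints.

Here $A_\pm(t,0,0)=\pm(\frac12+2s^2)$, so the ratio of consecutive switching intervals tends to $\mu$. On each curve the edges occupy every second interval, and the speed has a positive limit. The ratio of consecutive edge lengths therefore tends to $\mu^2$. ∎

### 7.2 Generic Arcs

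*Proof of Theorem C.* Apply Section 6 with $\alpha_0=\alpha$. Let $t^*$ be the unique solution near $T-\pi/3$ of $\det(\gamma(T),\gamma'(t^*))=\frac12$, and define
$$G(\gamma)=2k(t^*)\det\big(\gamma(t^*),\gamma(T)\big)\det\big(\gamma(t^*),\gamma'(T)\big)-\det\big(\gamma'(t^*),\gamma'(T)\big).$$

Suppose that a worst completion has $N_-=0$. By (6.1), $\gamma(T)=\frac12\gamma(t_-)+s\gamma'(t_-)$. Hence $t_-=t^*$ and $s=\det(\gamma(t^*),\gamma(T))$. Differentiating (6.1) shows that $\gamma'(T)$ is parallel to $\frac12\gamma'(t^*)-sk(t^*)\gamma(t^*)$. This says that $G(\gamma)=0$.

By Corollary 6.6, every worst completion has infinitely many edges whenever $G(\gamma)\ne0$. This condition is open. It is also dense: a small perturbation near $\gamma(t^*)$ can change the curvature there while keeping the point and the tangent line fixed. Such a perturbation changes $k(t^*)$, whose coefficient is nonzero, and nothing else in the formula for $G$. ∎

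**Example.** For a smooth family $r=1+\epsilon\varrho(\theta)+O(\epsilon^2)$ on $|\theta|\le\alpha/2$, expansion gives
$$G=\epsilon\left(\varrho'(\theta^*)+2\varrho'(\alpha/2)-\tfrac{\sqrt3}2\varrho''(\theta^*)\right)+O(\epsilon^2),\qquad\theta^*=\tfrac\alpha2-\tfrac\pi3 .$$
For $\alpha=\pi/2$ and $\varrho=\cos$, the coefficient is approximately $-0.319$. Thus, for small $\epsilon\ne0$, every worst completion of the part of the circle $|z-\epsilon|=1$ with $|\arg z|\le\pi/4$ has infinitely many edges. At $\epsilon=0$, the only worst completion is the circular disk.

## 8. Research Problems

1. The proof gives no explicit $\epsilon$ in Theorem B. Determine all $\alpha$ for which the worst completions of $\gamma_\alpha$ have infinitely many edges.
2. Is the worst completion unique for $\alpha$ just below $\alpha^*$? The leading term of the cost is even in $a$, so our argument does not decide whether the second circle in Theorem B is larger or smaller than the first.
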